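\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{The Price of Independent Execution\\[0.4em]
{\large A Three-Halves Law for Rewards under Sybils and Free Entry}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rollup that pays nodes to re-execute its blocks wants many independent operators, but it can only pay identities. Anchuri, Berger, Campanelli and Mamageishvili call the number of operators the \emph{execution diversity} and give conditions under which a target diversity is one of the equilibria.

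We determine, up to a constant factor, the expected diversity that a budget can guarantee in \emph{every} equilibrium. Consider a large population of risk-neutral operators who decide simultaneously whether to pay $c$ for a node. Every anonymous mechanism with non-negative rewards totalling at most $R$ has a Nash equilibrium with $O((R/c)^{2/3})$ operators. For a fixed linear identity cost, a simple capped reward curve attains this order in every correlated equilibrium. Guaranteeing $A$ operators therefore takes a budget of $\Theta(cA^{3/2})$, whereas non-decreasing rewards need $\Omega(cA^2)$.

Interaction does not change the exponent. In a Poisson population, every equilibrium of every multi-round anonymous protocol obeys the same bound up to a factor $\log^{1/3}(R/c)$. Operators may watch the public history before entering, but must pay $c$ before they act.

Finally, we quantify how much non-amortizability is needed when identities cost proving work. If batching may save a fraction $\theta$ of the marginal work, no simultaneous-entry mechanism guarantees more than $O(\theta^{-2}\log^4(R/c))$ operators. The capped curve guarantees $A$ operators while tolerating $\theta$ of order $A^{-1/2}$.
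\end{abstract}

\section{Introduction}
\label{sec:intro}

An optimistic rollup relies on someone recomputing its state and objecting when a posted assertion is wrong. Recomputing is costly and wrong assertions are rare, so the work does not pay for itself~\cite{LTKS15}. Attention mechanisms supply the missing payment by rewarding registered identities for evidence of execution~\cite{MF23,SRB24}.

\paragraph{Execution Diversity and the Sybil Problem}
One node can serve any number of identities. The rollup cares about the number of operators with their own nodes, which it cannot observe. Anchuri, Berger, Campanelli and Mamageishvili~\cite{ABCM26} model this as a contest. An operator pays $c$ for a node and $d$ for each identity, and a reward that depends on the number of identities is shared equally among them.

They show that under a non-decreasing reward, $A$ operators with one identity each form an equilibrium only if $A\le 1+2d/c$. This leads them to \emph{non-amortizable} proofs, which keep $d$ large. They also show that a decreasing reward makes any target an equilibrium, paying little more than $c+d$ per operator.

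\paragraph{From One Good Equilibrium to a Guarantee}
That equilibrium requires the operators to agree on exactly who enters. As those authors point out, it need not be unique, and nothing shows that entry and exit lead to it. Since the rollup cannot count operators, it cannot check which equilibrium it is in. It needs an answer to a different question:
\begin{quote}
\emph{How many independent operators can a budget $R$ guarantee, whichever equilibrium is played, if the designer may use any mechanism?}
\end{quote}
Each operator must recover $c$, so the answer is at most $R/c$. A fixed pool shared in proportion to identities leaves total profit of order $R/A$ to $A$ operators~\cite{Tul80,MD23}, which pays for about $\sqrt{R/c}$ nodes. We show that neither exponent is the right one.

\subsection{Our Contributions}

Throughout, operators are risk-neutral, diversity is measured in expectation, and $R$ bounds the total of the non-negative rewards in every outcome.

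\paragraph{A three-halves law}
Fix $c$ and $d$, let $R$ grow, and let the number of potential operators grow faster than $R$. When entry is simultaneous, the largest diversity that an anonymous mechanism can guarantee lies asymptotically between
\[
0.19\,(R/c)^{2/3}\qquad\text{and}\qquad 0.87\,(R/c)^{2/3}
\]
(Theorem~\ref{thm:main}). The upper bound allows arbitrary messages, lotteries and identity costs. The lower bound is attained by a reward that depends only on the number of identities. It holds in every correlated equilibrium, with unequal node costs, and alongside the validation contest of~\cite{ABCM26}.

\paragraph{Multi-round protocols}
One might hope to coordinate entry by letting operators see who has registered so far. We analyze all protocols with finitely many rounds, public announcements and private replies, in which a member of a Poisson population may buy a node in any round and can act only afterwards. Every equilibrium has diversity $O((R/c)^{2/3}\log^{1/3}(R/c))$, however many rounds there are (Theorem~\ref{thm:dynamic}).

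\paragraph{How much non-amortizability is needed}
Suppose that identities cost only proving work, and that a prover may save up to a fraction $\theta$ of the marginal work. Our curve guarantees $A$ operators for $\theta$ up to order $A^{-1/2}$. No simultaneous-entry mechanism guarantees more than $O(\theta^{-2}\log^4(R/c))$ in a large population (Theorem~\ref{thm:amort}). A bound that fixes the cost of many proofs only up to a constant factor, as the definition in~\cite{ABCM26} does, can therefore guarantee only polylogarithmic diversity.

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the arguments and reviews earlier work. Section~\ref{sec:model} gives the model and the main theorem, which Section~\ref{sec:game} proves. Sections~\ref{sec:dynamic} and~\ref{sec:amort} treat multi-round protocols and amortization. Section~\ref{sec:example} evaluates the bounds on an example and lists their limitations. The remaining proofs are in the appendices.

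\section{Overview}
\label{sec:overview}

This section is informal. Table~\ref{tab:results} collects the bounds.

\paragraph{Where the exponent comes from.}
Every finite symmetric game has a symmetric equilibrium. In ours, operators then enter by independent coin flips, so their number has mean $A$ and fluctuates by about $\sqrt A$. An entrant can run two copies of the equilibrium strategy on one node, saving $c$. The mechanism sees one additional operator, and against this noise the distribution of what it sees moves by only $O(1/\sqrt A)$. Each copy earns $O(R/A)$, so it loses $O(R/A^{3/2})$. Equilibrium forces $c=O(R/A^{3/2})$.

\paragraph{The capped curve.}
To match this bound, we let the reward per identity fall from $2d$ to $0$ across a window as wide as the noise, which is a fraction of order $1/\sqrt A$ of the target count. The proof uses two deviations. Nobody gains by adding identities, so the average margin is small. A small margin keeps the count inside the window. Nobody gains by dropping an identity either, and inside the window dropping one raises the reward on all the others. Hence operators must be small, and there must be many of them.

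\paragraph{Watching before entering.}
In a multi-round protocol an incumbent can impersonate a newcomer at any time. To deter this, every arrival must cost every incumbent about $c$. Given the public history, arrivals are still random, so these penalties accumulate like a martingale with $A$ steps of size $cA$. Its fluctuation is again $cA^{3/2}$.

\begin{table}[t]
\centering
\caption{Expected diversity that can be guaranteed with budget $R$, for fixed $c,d$ and a large population. Here $B=R/c$, and the last row is for small $\theta$.}
\label{tab:results}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Capped curve & Any mechanism\\
\midrule
Simultaneous entry, non-decreasing reward & --- & $O(B^{1/2})$\\
Simultaneous entry & $\Omega(B^{2/3})$ & $O(B^{2/3})$\\
Multi-round, Poisson population & $\Omega(B^{2/3})$ & $O(B^{2/3}\log^{1/3}B)$\\
Simultaneous entry, work with slack $\theta$ & $\Omega(\min\{B^{2/3},\theta^{-2}\})$ & $O(\min\{B^{2/3},\theta^{-2}\log^4B\})$\\
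\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The game, the notion of execution diversity and the use of a decreasing reward come from~\cite{ABCM26}. The sloping part of our curve is their quadratic reward. We cap it and tie its slope to the noise of entry. Their game builds on Tullock contests~\cite{Tul80}, contests with entry costs~\cite{AK86} and concave pro-rata games~\cite{JDE23}. It can also be read as Cournot competition with free entry~\cite{Nov80}.

The closest work on sybils is by Mazorra and Della Penna~\cite{MD23}. By comparing one identity with two, they show that a rule which is sybil-proof for every number of players, with free identities, can distribute only $nR/2^{n-1}$ among $n$ players. They also consider a hard cap on the identity count and uncertainty about the number of players. We borrow the comparison of one with two. In our setting the number of players is endogenous, sybils are allowed in equilibrium, and the objective is the number of distinct operators. Pan et al.~\cite{PMSM24} study sybil-proofness for allocating an item.

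Arnosti and Weinberg~\cite{AW18} show that under a fixed proportional prize, a miner with cost advantage $\theta$ over an active rival holds at least a fraction $\theta$ of the market. With economies of scale of order $\theta$, they show that only $O(1/\theta)$ miners take part. Our curve sustains order $1/\theta^2$ operators when marginal costs vary by a fraction $\theta$. Kwon et al.~\cite{KLK19} and Br\"unjes et al.~\cite{BKKS20} study decentralization in models of resource accumulation and delegated stake. Bahrani, Neuder and Weinberg~\cite{BNW26} compare designated and symmetric equilibria for procuring work in the presence of an adversary.

Symmetric mixed equilibria are a standard description of uncoordinated entry~\cite{DS86,LS94}, and Poisson populations are due to Myerson~\cite{Mye98}.

\section{Attention Mechanisms as Games with Free Entry}
\label{sec:model}

\subsection{Intuitions behind the model}

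An upper bound should not depend on how a mechanism is built. We therefore describe an operator's behavior by a \emph{plan}, which lists its identities and everything they do. The only structural assumption is that one node can carry out two plans at once without the mechanism noticing. As in~\cite{ABCM26}, an operator must run its own node to take part.

\subsection{Anonymous Mechanisms}

\begin{definition}[Anonymous mechanism]
\label{def:mech}
An anonymous mechanism with budget $R$ consists of a set of plans, an identity cost $\kappa(s)\ge0$ for each plan $s$, and a reward $g(s;S)\ge0$ for playing $s$ when the other entrants play the finite multiset $S$ of plans. We require:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \emph{Budget.} $\sum_{s\in S}g(s;S-s)\le R$ for every $S$.
\item \emph{Merging.} For all plans $s,t$ there is a plan $s\oplus t$ with $\kappa(s\oplus t)\le\kappa(s)+\kappa(t)$ and
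\[
g(s\oplus t;S)\ge g(s;S+t)+g(t;S+s)\quad\text{for every }S.
\]
\item \emph{Finiteness.} Only finitely many plans have $\kappa(s)\le R$.
\end{enumerate}
\end{definition}

For a randomized mechanism, $g$ is the expectation over its coins. There are $M\ge2$ operators, who move simultaneously. Each either stays out and gets $0$, or enters with a plan $s$ and gets $g(s;S)-\kappa(s)-c$, where $c>0$. We write $K$ for the number of entrants and call $A=\E[K]$ the \emph{diversity}. Every equilibrium has $A\le R/c$.

Plans with $\kappa(s)>R$ are worse than staying out, so Nash's theorem~\cite{Nas51} gives a symmetric mixed equilibrium. A \emph{correlated equilibrium}~\cite{Aum74} is a distribution of action profiles under which no operator gains by replacing its action with a function of that action. Every Nash equilibrium is one.

A \emph{reward curve} is the special case in which a plan is a number $k\ge1$ of identities, $\kappa(k)=dk$, and every identity is paid the same amount, depending on the total count. The two-role game of~\cite{ABCM26} with bounded non-negative rewards is also an anonymous mechanism.

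\begin{theorem}[Three-halves law]
\label{thm:main}
Fix $c,d>0$, and let $R\to\infty$ and $M/R\to\infty$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every anonymous mechanism with budget $R$ has a Nash equilibrium with
\[
A\le\bigl((2/\pi)^{1/3}+o(1)\bigr)(R/c)^{2/3}.
\]
\item There is a reward curve with budget $R$ and identity cost $d$ in which every correlated equilibrium has
\[
A\ge\bigl(2^{-7/3}-o(1)\bigr)(R/c)^{2/3}.
\]
\end{enumerate}
\end{theorem}

\section{The Game}
\label{sec:game}

\subsection{What No Mechanism Can Exceed}

Fix a symmetric equilibrium in which each operator enters with probability $q$, so that $A=Mq$. Let $\cC$ be a set of plans that each operator uses with total probability $q'>0$, and put $\mu=Mq'$. Write $K_\cC$ for the number of operators with a plan in $\cC$, and $G_\cC$ for their total reward. Let $s,t$ be independent draws from the equilibrium strategy conditioned on $\cC$, and set
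\[
\bar\kappa=\E[\kappa(s)],\qquad \Delta=\E[\kappa(s)+\kappa(t)-\kappa(s\oplus t)]\ge0 .
\]

\begin{lemma}[Doubling]
\label{lem:double}
$\displaystyle \frac{c+\Delta}{2}\,\mu^2\le\E\bigl[G_\cC\,(\mu-K_\cC)_+\bigr]+(1+q\mu)\,\E[G_\cC].$
\end{lemma}

\begin{proof}
Let $S$ be the plans of the entrants among $M-1$ operators who follow the equilibrium. Put $\gamma_1=\E[g(s;S)]$ and $\gamma_2=\E[g(s;S+t)]$. The equilibrium payoff is $u=\gamma_1-\bar\kappa-c\ge0$. Playing $s\oplus t$ gives at least $2\gamma_2-2\bar\kappa+\Delta-c$, and this is at most $u\le2u$. Hence
\begin{equation}
\label{eq:gap}
\gamma_1-\gamma_2\ge\frac{c+\Delta}{2}.
\end{equation}

We have $\E[G_\cC]=\mu\gamma_1$. Let $\gamma_2'$ be defined like $\gamma_2$, but with $M-2$ operators in place of $M-1$. Summing over ordered pairs of operators with plans in $\cC$ gives
\[
\E[G_\cC(K_\cC-1)]=M(M-1)q'^2\gamma_2'\le\mu^2\gamma_2'.
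\]
The additional operator in $\gamma_2$ stays out with probability $1-q$, and rewards are non-negative, so $\gamma_2\ge(1-q)\gamma_2'$. Therefore
\[
\mu^2(\gamma_1-\gamma_2)\le\mu\,\E[G_\cC]-(1-q)\,\E[G_\cC(K_\cC-1)]
=q\mu\,\E[G_\cC]+(1-q)\,\E[G_\cC(\mu+1-K_\cC)].
\]
Bounding $\mu+1-K_\cC$ by $1+(\mu-K_\cC)_+$ and using \eqref{eq:gap} proves the claim.
\end{proof}

\begin{theorem}
\label{thm:upper}
If $M\ge4R/c$, every symmetric equilibrium of every anonymous mechanism with budget $R$ has $A\le(4R/c)^{2/3}$. If $R/c\to\infty$ and $Mc/R\to\infty$, then $A\le((2/\pi)^{1/3}+o(1))(R/c)^{2/3}$, uniformly over mechanisms.
\end{theorem}

\begin{proof}
Assume $A>0$. Apply Lemma~\ref{lem:double} to the set of all plans, using $G_\cC\le R$ and $q\mu=A^2/M$:
\begin{equation}
\label{eq:upper}
\Bigl(\frac c2-\frac RM\Bigr)A^2\le R\bigl(1+\E[(A-K)_+]\bigr).
\end{equation}
Since $K$ is binomial with mean $A$, we have $\E[(A-K)_+]=\frac12\E|K-A|\le\frac12\sqrt A$. If $A\ge4$, then \eqref{eq:upper} gives $cA^2/4\le R\sqrt A$, which is the first claim. If $A<4$, then $A^{3/2}\le2A\le2R/c$.

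For the second claim we may assume $A\to\infty$. Also $q\le R/(cM)\to0$. The variables $(K-A)/\sqrt A$ converge to a standard normal and have bounded second moments, so $\E[(A-K)_+]=(1+o(1))\sqrt{A/2\pi}$. Now \eqref{eq:upper} reads $A^{3/2}\le(1+o(1))\sqrt{2/\pi}\,R/c$.
\end{proof}

This proves Theorem~\ref{thm:main}(i). The next proposition, proved in Appendix~\ref{app:sharp}, shows that the constant is exact for symmetric equilibria and that decreasing rewards are necessary.

\begin{proposition}
\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $R/c\to\infty$ and $Mc/R\to\infty$, then some reward curve with budget $R$, for a suitable identity cost $d$, has a symmetric equilibrium with $A=((2/\pi)^{1/3}-o(1))(R/c)^{2/3}$.
\item If adding an entrant never lowers the total reward of an anonymous mechanism with budget $R$, then all its symmetric equilibria have $A\le\sqrt{2R/c}$.
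\end{enumerate}
\end{proposition}

\subsection{What One Curve Guarantees}

\begin{definition}[Capped curve]
\label{def:curve}
Given integers $m\ge2$ and $x\ge1$, put $T=m^2x$ and $w=2mx$. When $n$ identities are registered, each is paid $d\,(1+P(n))$, where
\[
P(n)=\max\Bigl\{-1,\ \min\Bigl\{1,\ \frac{T-n}{w}\Bigr\}\Bigr\}.
\]
\end{definition}

An identity receives at most $2d$ when $n\le T$, at most $d$ when $T<n\le T+w\le2T$, and nothing for larger $n$. The budget is therefore $R=2dT=2dm^2x$.

We prove the guarantee with more general costs. Operator $i$ pays $c_i\ge0$ if it enters, and $\varphi_i(k)$ for $k$ identities. We say that the identity costs have \emph{slack} $\theta$ if $\varphi_i(0)=0$ and
\[
(1-\theta)d\le\varphi_i(k)-\varphi_i(k-1)\le d\qquad\text{for all }i\text{ and all }k\ge1 .
\]

\begin{theorem}
\label{thm:lower}
Suppose that the identity costs have slack $\theta\le1/2$, that at least $M_0\ge1$ operators have $c_i\le c$, and that $dx\ge2mc$. Then every correlated equilibrium of the capped curve has
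\[
A\ge\frac{x}{2x+1}\,m^2\Bigl(1-\frac4m-\frac{2m^2}{M_0}-4\theta m\Bigr).
\]
\end{theorem}

\begin{proof}
Let $k_i\ge0$ be the number of identities of operator $i$, and $n=\sum_ik_i$. More than $T+w$ identities earn nothing, so $k_i\le T+w$ almost surely and all expectations are finite. Let $\cW$ be the event $T-w<n\le T+w$, and set
\[
\Pi=\E\bigl[n(P(n)+\theta)\bigr],\qquad D=\E\bigl[(T-n)P(n)\bigr].
\]
We measure gains in units of $d$.

\emph{Step 1: dropping an identity.}
Suppose that operator $i$ plays $k-1$ whenever it should play a given $k\ge1$. On that event it gains at least
\[
(k-1)(1+P(n-1))-k(1+P(n))+(1-\theta)=\frac{k-1}{w}\one_\cW-P(n)-\theta ,
\]
because $P(n-1)-P(n)=\one_\cW/w$. The expected gain is not positive. Multiplying by $k$ and summing over $k$ and $i$ gives
\begin{equation}
\label{eq:drop}
\E\Bigl[\one_\cW\sum_ik_i(k_i-1)\Bigr]\le w\,\Pi .
\end{equation}
In particular $\Pi\ge0$. So $(1-\theta)\E[n]\le\E[n(1+P(n))]\le2T$, and $\E[n]\le4T$.

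\emph{Step 2: adding identities.}
Some operator $i$ with $c_i\le c$ has $\E[k_i]\le4T/M_0$. Suppose that it always plays $k_i+x$ in place of $k_i$. Since $P$ is $(1/w)$-Lipschitz, it gains at least
\[
(k_i+x)(1+P(n+x))-k_i(1+P(n))-x-\frac cd\ \ge\ xP(n)-\frac{x^2}{w}-\frac{xk_i}{w}-\frac cd .
\]
Again the expectation is not positive, so
\begin{equation}
\label{eq:add}
\E[P(n)]\le\frac xw+\frac{c}{dx}+\frac{4T}{M_0w}\le\frac1m+\frac{2m}{M_0}.
\end{equation}

\emph{Step 3: staying in the window.}
Put $\delta=1/m+2m/M_0+4\theta$. By the definitions and \eqref{eq:add},
\begin{equation}
\label{eq:split}
\Pi+D=T\,\E[P(n)]+\theta\,\E[n]\le T\delta .
\end{equation}
The quantity $(T-n)P(n)$ is never negative, and it is at least $w$ outside $\cW$. Hence $\Pr[\cW]\ge1-D/w$, and
\begin{equation}
\label{eq:window}
\E[n\one_\cW]\ge(T-w)(1-D/w).
\end{equation}

\emph{Step 4: counting operators.}
Every integer $k$ satisfies $(k-2x)(k-2x-1)\ge0$, that is, $2x(2x+1)\ge4xk-k(k-1)$. Summing over the entrants gives
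\[
2x(2x+1)\,K\ge\one_\cW\Bigl(4xn-\sum_ik_i(k_i-1)\Bigr).
\]
Take expectations and apply \eqref{eq:drop}, \eqref{eq:split} and \eqref{eq:window}:
\[
2x(2x+1)\,A\ge4x(T-w)-wT\delta+D\Bigl(w-\frac{4x(T-w)}{w}\Bigr).
\]
The last term is non-negative because $w^2=4xT$. Substituting for $T$ and $w$ leaves
\[
A\ge\frac{x}{2x+1}\bigl(2m^2-4m-m^3\delta\bigr),
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $m$ be the largest integer with $4cm^3+2dm^2\le R$, and let $x=\lceil2mc/d\rceil$. The budget $2dm^2x$ is at most $R$. We have $m=(1-o(1))(R/4c)^{1/3}$, $x\to\infty$ and $m^2/M\to0$. Theorem~\ref{thm:lower} with $\theta=0$ gives $A\ge(1/2-o(1))m^2$.
\end{proof}

\paragraph{Two roles.}
Suppose that operators also play a validation contest with its own payoffs, and that one node serves both roles, as in~\cite{ABCM26}. The two deviations above leave validation unchanged. Dropping an identity never increases the node cost, and adding identities increases it by at most $c$. So Theorem~\ref{thm:lower} holds unchanged for the number of attention operators.

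\paragraph{Learning.}
Suppose that the game is repeated, with actions $0,\dots,T+w$, and that every operator has vanishing swap regret. The empirical distribution of play then approaches the set of correlated equilibria~\cite{HM00}. Larger actions are dominated by $0$, so Theorem~\ref{thm:lower} bounds the limit inferior of the time-averaged number of operators.

\paragraph{Safety.}
A rollup is unguarded when $K=0$. In a Nash equilibrium entries are independent, so $\Pr[K=0]\le e^{-A}$. In a symmetric one with $q\le1/2$, we have $\Pr[K=0]\ge e^{-2A}$. For fixed $c,d$ and a large enough population, the least budget that keeps this probability below $\varepsilon$ in every Nash equilibrium is therefore $\Theta(\log^{3/2}(1/\varepsilon))$.

\paragraph{Fees in place of work.}
If $d$ is a fee paid to the rollup, then $\theta=0$ and the rollup's expected net outlay is $d\,\Pi$. By \eqref{eq:split} this is at most $dmx(1+2m^2/M_0)$. For $x=\lceil2mc/d\rceil$ and $M_0\ge m^2$ it is $O(cm^2+dm)$, which is linear in the diversity. The three-halves law then describes the money that must pass through the mechanism, rather than its average net cost.

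\section{Multi-Round Protocols}
\label{sec:dynamic}

We now let operators learn before they enter, and let their spending depend on what they learn.

\begin{definition}[Anonymous protocol]
\label{def:protocol}
An anonymous protocol with budget $R$ runs for finitely many rounds, with countably many possible actions and observations.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Before each round everyone sees the public history, which includes all earlier public histories. An operator outside sees nothing else and has no effect on the play. It may enter at the start of any round by paying $c$.
\item In each round an operator inside chooses an action, which determines its spending in that round. Idling costs nothing. The protocol, which may be randomized, then extends the public history and may send private replies.
\item At the end each entrant receives a non-negative reward. The rewards total at most $R$.
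\item From any round on, an operator inside can also simulate a newly entering operator with any strategy. The play is then distributed as if that operator were real. The simulating operator collects both rewards, pays at most the sum of the two spendings, and pays $c$ only once.
\end{enumerate}
\end{definition}

The number of operators is Poisson with an arbitrary mean $M$. Following Myerson~\cite{Mye98}, an \emph{equilibrium} is a mixed strategy that is a best response when a Poisson number of others, with mean $M$, use it. Going idle is always better than spending more than $R$ in one round. So Myerson's existence theorem for finite action sets applies whenever there are finitely many observations and finitely many actions of cost at most $R$. The diversity $A$ is the expected number of operators that ever enter.

\begin{theorem}
\label{thm:dynamic}
Let $R\ge2c$. Every equilibrium of every anonymous protocol with budget $R$ has
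\[
A=O\bigl((R/c)^{2/3}\log^{1/3}(R/c)\bigr),
\]
with an absolute implied constant. Moreover, if $W$ is the total reward minus the total spending, not counting node costs, then
\begin{equation}
\label{eq:exposure}
\sqrt{\E[W^2]}\ge\frac{cA^2}{2\sqrt{A+1}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:dynamic}. If the total spending is also $O(R)$ in root mean square, then \eqref{eq:exposure} gives $A=O((R/c)^{2/3})$ with no logarithm. If all spending consists of fees, then $W$ is the rollup's net outlay. In that case \eqref{eq:exposure} says that fees can lower the mean of the outlay, but its root mean square stays $\Omega(cA^{3/2})$.

The capped curve is a one-round protocol, and its guarantee survives in this model.

\begin{proposition}
\label{prop:poisson}
In a Poisson population with node cost $c$ and identity cost $d$, the bound of Theorem~\ref{thm:lower} holds in every equilibrium of the capped curve with $dx\ge2mc$, with $\theta=0$ and $M_0=M/2$.
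\end{proposition}

\section{How Much Non-Amortizability Is Needed}
\label{sec:amort}

Lemma~\ref{lem:double} also limits how cheap identities can be. Put $L=\ln(1+4R/c)$. The proofs for this section are in Appendix~\ref{app:amort}.

\begin{lemma}
\label{lem:spend}
Let $R\ge2c$ and $M\ge(R/c)^2$. In the notation of Lemma~\ref{lem:double}, if $c+\bar\kappa\le\rho\,(c+\Delta)$ for some $\rho\ge1$, then $\mu\le32\rho^2L$.
\end{lemma}

Taking all plans gives $A\le32L(1+\bar\kappa/c)^2$. With one identity per operator we have $\bar\kappa=d$. So in symmetric equilibria a decreasing reward does not remove the constraint $A\le1+2d/c$ of~\cite{ABCM26}. At best it squares it, up to a factor $O(L)$.

Now suppose that all identity costs are proving costs. Call a mechanism \emph{work-based} if each plan $s$ requires nominal work $z(s)\ge0$, priced at the honest prover's rate, with $z(s\oplus t)=z(s)+z(t)$. An operator's actual cost is $\kappa(s)=\varphi(z(s))$, where $\varphi$ describes the best available prover. For a reward curve $z(k)=dk$, and $1-\theta\le\varphi'\le1$ gives slack $\theta$ in the sense of Section~\ref{sec:game}.

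\begin{theorem}
\label{thm:amort}
Let $0<\theta\le1/2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $R\ge2c$ and $M\ge(R/c)^2$. There is a concave $\varphi$, depending only on $\theta,R,c$, with $\varphi(0)=0$ and $1-\theta\le\varphi'\le1$, under which every symmetric equilibrium of every work-based anonymous mechanism with budget $R$ has $A=O(\theta^{-2}L^4)$.
\item Let $m$ be an integer with $16\le m\le1/(16\theta)$, $M\ge8m^2$ and $R\ge4cm^3+2dm^2$. A capped curve with budget at most $R$ has $A\ge m^2/12$ in every correlated equilibrium, for all identity costs with slack $\theta$.
\end{enumerate}
\end{theorem}

When $R/c$ is polynomial in the target $A$, the tolerable slack is thus $A^{-1/2}$ up to logarithmic factors. The definition of non-amortizability in~\cite{ABCM26} excludes producing $n$ proofs in time $o(n)$ times a given overhead. It is consistent with $\theta=1/2$, even if the overhead equals the honest prover's cost. A guarantee of polynomial diversity from work alone needs a leading constant that tends to one.

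\section{Worked Example and Limitations}
\label{sec:example}

We use the hourly costs $c=\$1$ and $d=\$0.91$ estimated for Arbitrum One in~\cite{ABCM26}. Take $M=200{,}000$, $\theta=0$ and a target of $1{,}000$ operators. By Theorem~\ref{thm:upper}, no budget below \$7{,}900 guarantees the target. By Proposition~\ref{prop:sharp}, a non-decreasing reward needs at least \$500{,}000. The capped curve with $m=48$ and $x=106$ guarantees it with a budget below \$445{,}000. If $d$ is collected as a fee, its expected net outlay is below \$4{,}800. The advantage over non-decreasing rewards grows as $\sqrt A$, but our constants show none at the target of $30$ operators considered in~\cite{ABCM26}.

The results have four further limitations.
\begin{itemize}[itemsep=0pt]
\item The upper bounds assume that an operator pays for its node before acting. They do not cover schemes in which identities register without a node and only a selected few execute.
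\item The guarantee concerns equilibria of simultaneous play. A cartel can be treated as one operator, and is then counted once. An operator that commits before the others move, or that accepts losses, is not covered.
\item The curve is tuned using bounds on $c$ and on the marginal identity cost.
\item As in~\cite{ABCM26}, we assume that execution results are not resold.
\end{itemize}

\section{Conclusion}

With sybils, free simultaneous entry and a fixed linear identity cost, guaranteeing $A$ independent operators takes a budget of order $cA^{3/2}$. The extra factor $\sqrt A$ is the noise of uncoordinated entry, which hides an operator posing as two. In the Poisson model, interaction can save at most a logarithmic factor. Within our models, what remains open is the constant in Theorem~\ref{thm:main} and the logarithms in Theorems~\ref{thm:dynamic} and~\ref{thm:amort}. For proof systems, the results set a concrete goal: non-amortizability that is tight to within a fraction of about $A^{-1/2}$.

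\appendix

\section{Proofs for Multi-Round Protocols}
\label{app:dynamic}

\subsection{Preliminaries}

Fix an equilibrium of a protocol with $H$ rounds. Give each operator a \emph{type} $\omega=(s,\xi)$. Here $s$ is a pure strategy drawn from the equilibrium, and $\xi$ is uniform in $[0,1]$ and used only in the analysis. The types form a Poisson process $\cP$ whose intensity $\nu$ has total mass $M$.

We use the Mecke formula~\cite[Ch.~4]{LP17}. For $j\in\{1,2\}$ and integrable $f$, it states that
\[
\E\sum_{\substack{\omega_1,\dots,\omega_j\in\cP\\ \text{distinct}}}f(\omega_1,\dots,\omega_j,\cP)
=\int\E\,f(\omega_1,\dots,\omega_j,\cP+\omega_1+\dots+\omega_j)\,d\nu^j .
\]
An operator of type $\omega$ expects the population $\cP+\omega$, and $\nu$-almost every type is a best response. The formula thus turns incentive constraints of single types into inequalities for sums over the population.

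\paragraph{Spending.}
Let $C_{i,t}$ be the spending of operator $i$ in round $t$, let $C_{i,\ge t}$ be its spending from round $t$ on, and let $C_i$ be its total. Almost surely,
\begin{equation}
\label{eq:quit}
\E\bigl[C_{i,\ge t}\mid\text{type and observations of $i$ before it acts in round }t\bigr]\le R .
\end{equation}
Otherwise, going idle at that point would save more than $R$ and forfeit at most $R$. The same information determines $C_{i,t}$, so $C_{i,t}\le R$. Hence all payoffs and counts below are bounded by polynomials in $|\cP|$, and are integrable. Write $u_i$ for the reward of $i$ minus $C_i$.

\paragraph{Marked operators.}
For a public history $h$, let $E_h$ be the set of types that enter exactly at $h$ if $h$ is reached. Write $h'\prec h$ if $h'$ is a proper prefix of $h$. In that case $E_{h'}$ and $E_h$ are disjoint. Fix a level $a\in(0,\infty]$, and define recursively
\[
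\mu(h)=\min\Bigl\{\nu(E_h),\ a-\sum_{h'\prec h}\mu(h')\Bigr\}.
\]
Let $F_h\subseteq E_h$ consist of the types with $\xi\le\mu(h)/\nu(E_h)$, and let it be empty if $\nu(E_h)=0$. Then $\nu(F_h)=\mu(h)$. An operator that enters at $h$ with type in $F_h$ is \emph{marked}.

Let $h_t$ be the public history before round $t$, and $\mu_t=\mu(h_t)$. Let $N_t$ be the number of marked operators that enter in round $t$, and $U_t$ the sum of their $u_i$. Put
\[
K_t=\sum_{r\le t}N_r,\qquad \Lambda_t=\sum_{r\le t}\mu_r,\qquad U_{<t}=\sum_{r<t}U_r,\qquad W=\sum_{t}U_t,\qquad Z=K_H-\Lambda_H .
\]
For $a=\infty$ almost every entrant is marked, and $W$ is as in Theorem~\ref{thm:dynamic}. Write $\Lambda^*$ for $\Lambda_H$ in that case. In general $\Lambda_H=\min\{\Lambda^*,a\}$.

Whether $h$ is reached, and all play before it, depends only on the protocol's coins and the operators with types in $\bigcup_{h'\prec h}E_{h'}$. These are independent of the operators with types in $E_h$. So, given the play before round $t$ and the types of the earlier entrants, $N_t$ is Poisson with mean $\mu_t$. Consequently
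\begin{equation}
\label{eq:mart}
\E[Z]=0,\qquad \E[Z^2]=\E[\Lambda_H],\qquad \E[\Lambda^*]=A .
\end{equation}

\subsection{Doubling over Many Rounds}

\begin{lemma}
\label{lem:dyn}
For every level $a$, we have $\E[W]\ge0$ and $\ \dfrac c2\,\E[\Lambda_H^2]\le\E[W(1-Z)]$.
\end{lemma}

\begin{proof}
Fix a history $h$ before round $t$, and let $\one_h$ indicate that it is reached.

\emph{Staying out.}
A type in $F_h$ could stay out for good on reaching $h$. Integrating over $F_h$ gives
\begin{equation}
\label{eq:ir}
\E[\one_hU_t]\ge c\,\E[\one_hN_t]=c\,\E[\one_h\mu_t].
\end{equation}
Summing over all histories shows that $\E[W]\ge0$.

\emph{Posing as a newcomer.}
Let $\omega\in F_{h'}$, where $h'\prec h$ or $h'=h$. If $\mu(h)>0$, this type can deviate as follows. On reaching $h$, it draws $\omega'$ from $\nu$ conditioned on $F_h$ and simulates an operator of that type. A real operator of type $\omega'$ would have done nothing before $h$. So on the event that $h$ is reached, the play is that of the population $\cP+\omega+\omega'$. Off that event the deviation changes nothing. Since the deviation is not profitable,
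\[
\int_{F_h}\E_{\cP+\omega+\omega'}\bigl[\one_h(u_\omega+u_{\omega'})\bigr]\,d\nu(\omega')
\le\mu(h)\,\E_{\cP+\omega}\bigl[\one_hu_\omega\bigr].
\]
This also holds trivially if $\mu(h)=0$. Integrate over $\omega\in\bigcup_{h'\prec h}F_{h'}$, and separately over $\omega\in F_h$. The Mecke formula gives
\begin{align}
\E\bigl[\one_h(N_tU_{<t}+K_{t-1}U_t)\bigr]&\le\E[\one_h\mu_tU_{<t}],\label{eq:early}\\
\E\bigl[\one_h\,2(N_t-1)U_t\bigr]&\le\E[\one_h\mu_tU_t].\label{eq:same}
\end{align}

\emph{Summation.}
Add \eqref{eq:early} to one half of \eqref{eq:same}, and sum over all $t$ and $h$:
\[
\sum_t\E\Bigl[(N_t-\mu_t)U_{<t}+\bigl(K_t-1-\tfrac12\mu_t\bigr)U_t\Bigr]\le0 .
\]
The coefficient of $U_r$ in this sum is
\[
\sum_{t>r}(N_t-\mu_t)+K_r-1-\tfrac12\mu_r=Z-1+\Lambda_{r-1}+\tfrac12\mu_r .
\]
The weight $\Lambda_{r-1}+\mu_r/2$ is a non-negative function of $h_r$, so \eqref{eq:ir} applies to it:
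\[
\E[W(1-Z)]\ge\sum_r\E\bigl[(\Lambda_{r-1}+\tfrac12\mu_r)U_r\bigr]
\ge c\sum_r\E\bigl[(\Lambda_{r-1}+\tfrac12\mu_r)\mu_r\bigr]=\frac c2\,\E[\Lambda_H^2].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dynamic}}

Take $a=\infty$. Lemma~\ref{lem:dyn}, the Cauchy--Schwarz inequality and \eqref{eq:mart} give
\[
\tfrac c2A^2\le\tfrac c2\,\E[\Lambda_H^2]\le\sqrt{\E[W^2]}\,\sqrt{1+A},
\]
which is \eqref{eq:exposure}.

Now take a finite $a\ge3$. Write $W=G-C$, where $G\in[0,R]$ is the total reward of the marked operators and $C$ is their total spending. Since $\E[W]\ge0$, we have $\E[C]\le R$. By \eqref{eq:mart}, $\E[(-Z)_+]=\frac12\E|Z|\le\frac12\sqrt a$. Hence
\begin{equation}
\label{eq:three}
\E[W(1-Z)]\le R+\tfrac12R\sqrt a+\E[CZ].
\end{equation}
It remains to show that spending cannot concentrate on outcomes with very many entrants.

\emph{Individual spending.}
We argue as in the energy inequality for increasing processes. We have $C_i^2\le2\sum_tC_{i,t}C_{i,\ge t}$. The information in \eqref{eq:quit} determines $C_{i,t}$ and, once $i$ has entered, whether $i$ is marked. So \eqref{eq:quit} and the Mecke formula give
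\begin{equation}
\label{eq:energy}
\E\sum_{i\text{ marked}}C_i^2\le2R\,\E[C]\le2R^2 .
\end{equation}

\emph{The tail of $Z$.}
Let $\eta=\sqrt{(\ln a)/a}\le1$. A Poisson variable $N$ with mean $\mu$ satisfies
\[
\E\bigl[e^{\eta(N-\mu)}\bigr]=e^{\mu(e^\eta-1-\eta)}\le e^{\eta^2\mu}.
\]
Applying this round by round gives $\E[e^{\eta Z-\eta^2\Lambda_H}]\le1$. As $\Lambda_H\le a$, it follows that $\E[e^{\eta Z}]\le a$.

Put $\tau=3\sqrt{a\ln a}$ and $V=(Z-\tau)_+$. Then $\E[e^{\eta V}\one_{V>0}]\le ae^{-\eta\tau}=a^{-2}$, and so $\E[V^j]\le j!\,\eta^{-j}a^{-2}$ for $j\ge1$. We have $K_H\le a+\tau+V\le4a+V$ and $\eta^{-2}\le a$. Therefore
\[
\E[K_HV^2]\le8+6a^{-1/2}\le12 .
\]

\emph{Combining the bounds.}
Since $C^2\le K_H\sum_{i\text{ marked}}C_i^2$, the Cauchy--Schwarz inequality and \eqref{eq:energy} give $\E[CV]\le\sqrt{24}\,R$. Thus $\E[CZ]\le\tau R+5R$. By Lemma~\ref{lem:dyn} and \eqref{eq:three},
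\[
\frac c2\,a^2\Pr[\Lambda^*\ge a]\le R\bigl(6+\tfrac12\sqrt a+3\sqrt{a\ln a}\bigr)\le7R\sqrt{a\ln a}
\qquad\text{for all }a\ge3 .
\]
For $b\ge3$, integration by parts gives $\int_b^\infty a^{-3/2}\sqrt{\ln a}\,da\le4\sqrt{(\ln b)/b}$. Hence
\[
A=\E[\Lambda^*]\le b+56\,\frac Rc\sqrt{\frac{\ln b}{b}} .
\]
Choosing $b=3+(R/c)^{2/3}\ln^{1/3}(R/c)$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:poisson}}

Follow the proof of Theorem~\ref{thm:lower}, with $n$ the identity count of the whole population. In Step~1, the sum over operators is justified by the Mecke formula.

In Step~2, consider an operator that plays $k$, drawn from the equilibrium. The others' count is independent of $k$ and distributed as $n$. The deviation therefore gives
\[
\E[P(n+k)]\le\frac xw+\frac c{dx}+\frac{\E[k]}{w}.
\]
Also $P(n)\le P(n+k)+k/w$ and $\E[k]=\E[n]/M\le4T/M$. This yields \eqref{eq:add} with $M_0=M/2$. Steps~3 and~4 are unchanged. \qed

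\section{Proofs for Amortized Identity Costs}
\label{app:amort}

\begin{proof}[Proof of Lemma~\ref{lem:spend}]
We have $A\le R/c<M$, so operators stay out with positive probability and the equilibrium payoff is $0$. Hence $\E[G_\cC]=\mu(c+\bar\kappa)$. Also $q\mu\le A^2/M\le1$.

Put $\tau=\sqrt{2\mu L}$. The Chernoff bound gives $\Pr[K_\cC\le\mu-\tau]\le e^{-L}\le c/R$. Therefore
\[
\E[G_\cC(\mu-K_\cC)_+]\le\tau\,\E[G_\cC]+R\mu\cdot\frac cR\le(\tau+1)\,\E[G_\cC].
\]
Lemma~\ref{lem:double} now gives $(c+\Delta)\mu/2\le(\tau+3)(c+\bar\kappa)$, and so $\mu\le2\rho(\sqrt{2\mu L}+3)$. Either $\mu\le12\rho$, or $\mu\le4\rho\sqrt{2\mu L}$. In both cases $\mu\le32\rho^2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amort}]
For (i), define $\varphi(0)=0$ and
\[
\varphi'(z)=1-\theta\min\Bigl\{1,\ \frac{\ln(1+z/c)}{L}\Bigr\}.
\]
This function is concave, hence subadditive. A plan used in equilibrium has $\varphi(z)\le R$, and so $z\le2R$. Divide these plans into $O(L)$ classes: those with $z<c$, and those with $b\le z<2b$ for $b=c,2c,4c,\dots$ We show that Lemma~\ref{lem:spend} applies to every non-empty class with $\rho=8L/\theta$.

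In the first class $c+\bar\kappa\le2c$, which suffices. Now take $z,z'$ from the class of $b$. Since $z+z'\le4R$,
\[
\varphi(z)+\varphi(z')-\varphi(z+z')=\int_0^{z'}\bigl(\varphi'(y)-\varphi'(y+z)\bigr)\,dy
=\frac\theta L\int_0^{z'}\ln\Bigl(1+\frac z{c+y}\Bigr)dy .
\]
For $y\le b$ we have $c+y\le2b\le2z$, so the last integrand is at least $\ln(3/2)>2/5$. Thus $\Delta\ge2\theta b/(5L)$. Since $c+\bar\kappa\le3b$, we get $c+\bar\kappa\le(8L/\theta)\Delta$.

Each class therefore contains $O(\theta^{-2}L^3)$ operators in expectation. Summing over the classes proves (i).

For (ii), apply Theorem~\ref{thm:lower} with $x=\lceil2mc/d\rceil$ and $M_0=M$. The budget is at most $4cm^3+2dm^2$. Each of the three subtracted terms is at most $1/4$, and $x/(2x+1)\ge1/3$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
For (i), fix $\varepsilon\in(0,1)$ and let $T=\lfloor(1-\varepsilon)(2/\pi)^{1/3}(R/c)^{2/3}\rfloor$. Pay each identity $r(n)=R/n$ if $n\le T$, and $r(n)=0$ otherwise. Let each operator register one identity with probability $q=T/M$, and stay out otherwise.

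Let $Y$ be binomial with parameters $M-1$ and $q$, and put $\gamma_j=\E[r(Y+j)]$. The function $r$ is non-increasing and drops by $R/T$ after $T$. By the local limit theorem, for $j\in\{1,2\}$ and large $R/c$,
\[
\gamma_j-\gamma_{j+1}\ge\frac RT\Pr[Y=T-j]=(1+o(1))\frac{R}{\sqrt{2\pi}\,T^{3/2}}\ge\frac c2 .
\]
Set $d=\gamma_1-c$. This is positive, because $\gamma_1\ge(1/2-o(1))R/T$. An operator with $j$ identities gets
\[
j(\gamma_j-d)-c=j\bigl(c-(\gamma_1-\gamma_j)\bigr)-c .
\]
This is $0$ for $j=1$, at most $0$ for $j=2$, and at most $-c$ for $j\ge3$. So the profile is an equilibrium with $A=T$. Letting $\varepsilon$ tend to zero slowly proves (i).

For (ii), assume $A>0$ and take $\cC$ to be the set of all plans. Let $G_k$ be the expected total reward of $k$ entrants with independent plans from the equilibrium. Then $G_k\le G_{k+1}\le R$. With $Y$ binomial with parameters $M-1$ and $q$, the quantities in \eqref{eq:gap} are $\gamma_j=\E[G_{Y+j}/(Y+j)]$. Hence
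\[
\frac c2\le\gamma_1-\gamma_2\le R\;\E\Bigl[\frac1{(Y+1)(Y+2)}\Bigr]\le\frac{R}{M(M+1)q^2}\le\frac R{A^2},
\]
where the third inequality uses $\binom{M-1}{k}\frac1{(k+1)(k+2)}=\frac1{M(M+1)}\binom{M+1}{k+2}$.
\end{proof}

\end{document}
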